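# Optimal Upper Occupancy Bounds for Adversarial MDPs with Bandit Feedback and Unknown Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

An upper occupancy bound is announced before an episode and must dominate the unknown probability of visiting each state. The UOB-REPS algorithm of Jin et al. (2020) divides its losses by such bounds and pays their total width, $\tilde O(L|X|\sqrt{|A|T})$, in regret. Here $L$ is the horizon, and there are $|X|$ states, $|A|$ actions and $T$ episodes. We ask how small the width can be for a no-regret learner. Against an adaptive adversary the answer, for polynomially large $T$, is $|X|^{2/3}|A|^{1/6}\sqrt T$ up to logarithms and powers of $L$. Against an oblivious adversary it is $\sqrt{|X|T}$. The upper bounds rest on a variant of follow-the-regularized-leader whose iterates have quadratic variation $\tilde O(L)$ on every loss sequence. The adaptive lower bound comes from survivorship bias.

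## 1 Introduction

A learner in an unknown Markov decision process (MDP) knows its policy but not the probability with which that policy visits each state. Under bandit feedback it needs these probabilities as importance weights. Jin et al. (2020) replaced them by *upper occupancy bounds* and obtained the first $\tilde O(\sqrt T)$ regret bound for general tabular MDPs with adversarial losses, bandit feedback and unknown transition. Their key lemma bounds the *width*, the total excess of the bounds over the true probabilities, by $\tilde O(L|X|\sqrt{|A|T})$.

The minimax regret is now known to be $\tilde\Theta(L\sqrt{|X||A|T})$ (Li and Tsuchiya, 2026; Zhang, 2026). Li and Tsuchiya identify the upper occupancy bound as one source of the extra $\sqrt{|X|}$ and replace it. This leaves a question about the object itself, which is also a useful certificate of where a system will go next:

> *If the learner may choose both its policies and its bounds, subject only to having low regret, how tight can an upper occupancy bound be?*

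The table gives the answer, up to logarithms and powers of $L$, for $T$ at least a polynomial in $|X||A|$.

| Policies | Optimal width | Upper bound | Lower bound |
|---|---|---|---|
| Imposed from outside | $\lvert X\rvert\,\lvert A\rvert^{1/2}\sqrt T$ | Jin et al. (2020) | Proposition 9 |
| No-regret, adaptive adversary | $\lvert X\rvert^{2/3}\lvert A\rvert^{1/6}\sqrt T$ | Theorem 4 | Theorem 7 |
| No-regret, oblivious adversary | $\lvert X\rvert^{1/2}\sqrt T$ | Theorem 8 | Proposition 9 |

The middle row is the protocol of Jin et al. and is our main result. It places a threshold at $|A|=\sqrt{|X|}$. Below the threshold, no confidence set or update rule makes the width as small as $\sqrt{|X||A|T}$, so no analysis that pays for the width can reach that regret. Above it, our algorithm still divides by upper occupancy bounds, and its regret is optimal in $|X|$, $|A|$ and $T$.

By the first row, better estimation alone cannot help, and the learner must also move less. Our first ingredient achieves this at no cost in the standard regret bound. We weight recent losses slightly more than old ones, so that movement at any time scale earns negative regret. We spend that gain on halving the learning rate.

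The second ingredient is an estimator that evaluates each change of policy on data collected after the change. This fails for trajectories that the learner has just abandoned, and the lower bound shows that the failure is inherent. The adversary can drive the learner off the actions whose estimates happen to be too high, leaving those whose estimates are too low.

### 1.1 Related Work

**Adversarial MDPs.** Optimization over occupancy measures is due to Zimin and Neu (2013) and, for unknown transitions, Rosenberg and Mansour (2019). Upper occupancy bounds are reused by Luo et al. (2021), Jin et al. (2023) and Schlisselberg et al. (2026), among others. We know of no earlier improvement of their width in $|X|$ or $|A|$, and of no lower bound. Kulkarni et al. (2026) and Li and Tsuchiya (2026) use resampling instead. Like the latter, we charge the model error to the online learner and trust the model only on frequently observed edges.

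**Inference from adaptive data.** Dann et al. (2019) certify the return of each policy under stochastic rewards. Our estimator combines multilevel telescoping (Giles, 2008) with switching between importance weights and a model (Wang et al., 2017). The oblivious case uses the balance heuristic of Veach and Guibas (1995). The lower bound is in the spirit of adaptive data analysis (Dwork et al., 2015).

**Stable online learning.** Work on lazy learners limits the number of switches (Kalai and Vempala, 2005), whereas we limit squared movement over all subsequences. Negative regret terms are a known tool (Agarwal et al., 2017). The idea that a trader can profit from a path rougher than a martingale appears in Vovk (2008).

## 2 Problem Formulation

The state space $X$ has layers $X_0,\dots,X_L$, the first and last being singletons. An unknown transition function $P$ leads from each layer to the next. In episode $t=0,\dots,T-1$, the adversary picks $\ell_t:X\times A\to[0,1]$ and the learner picks a stochastic policy $\pi_t$. The learner then observes a trajectory $\tau_t=(x_0,a_0,\dots,x_L)$ and the losses along it.

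An *adaptive* adversary may use $P$ and everything that happened before episode $t$. An *oblivious* one fixes all losses in advance.

Let $q^{P',\pi}(x,a,x')$ be the probability that policy $\pi$ traverses the edge $(x,a,x')$ under $P'$. Its marginals are written $q^{P',\pi}(x,a)$ and $q^{P',\pi}(x)$. With $q_t=q^{P,\pi_t}$, the regret is
$$R_T=\max_\pi\sum_t\langle q_t-q^{P,\pi},\ell_t\rangle .$$

**Notation.** Write $\pi(\tau)=\prod_k\pi(a_k|x_k)$ and $P(\tau)=\prod_kP(x_{k+1}|x_k,a_k)$. For a function $f$ of trajectories, put $P[f]=\sum_\tau P(\tau)f(\tau)$. If $\chi_x$ indicates a visit to $x$, then $q_t(x)=P[\pi_t\chi_x]$. The expectation $\mathbb E_t$ conditions on everything determined before $\tau_t$ is drawn. Set
$$D=|X|^2|A|,\qquad \Psi=L\ln D,\qquad J=\lceil\log_2(T+1)\rceil,\qquad \iota=C\ln(T|X||A|/\delta),$$
where $C$ is a large absolute constant. "With high probability" means with probability at least $1-\delta/10$, and $\tilde O$ hides powers of $\iota$.

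### 2.1 Validity and Width

Before episode $t$ the learner also announces $u_t:X\to[0,1]$. It is *$\delta$-valid* if, for every $P$ and every adversary of the type considered, with probability at least $1-\delta$ we have $u_t(x)\ge q_t(x)$ for all $t$ and $x$. Its *width* is
$$W_T=\sum_{t}\sum_x|u_t(x)-q_t(x)|.$$
With $u_t(x,a)=u_t(x)\pi_t(a|x)$, this is the quantity controlled by Lemma 4 of Jin et al. (2020).

## 3 Algorithm

Algorithm 1 has four components, described in turn below. The lemmas of this section are proved in Appendix A.

> **Algorithm 1: Steady-UOB** (parameters $\eta,\gamma,w$). In episode $t$:
> 1. Update the confidence set $\mathcal P_t$ by (1).
> 2. Obtain $\hat q_t=q^{\hat P_t,\pi_t}$, with $\hat P_t\in\mathcal P_t$, from Steady FTRL.
> 3. Announce the bound $u_t$ given by (2) and (4).
> 4. Execute $\pi_t$ and pass the estimator $g_t$ of (5) to Steady FTRL.
>
> If $\mathcal P_t$ is empty, play arbitrarily and announce $u_t\equiv1$.

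### 3.1 Confidence Sets

Let $N_t(x,a)$ and $M_t(e)$ count the visits before episode $t$ to the pair $(x,a)$ and to the edge $e=(x,a,x')$. The set $\mathcal P_t$ consists of the transition functions $P'$ with
$$|N_s(x,a)P'(x'|x,a)-M_s(e)|\le3\sqrt{\iota M_s(e)}+10\iota\quad\text{for all }e\text{ and }s\le t.\tag{1}$$
Up to constants, this is the running intersection of the sets of Jin et al.

Let $n_t(\tau)=\min_{e\in\tau}M_t(e)$, with $n_t\equiv0$ for $t<0$, and let $\nu=10^4L^2\iota$. A trajectory is *rare at $t$* if $n_t(\tau)<\nu$. Define
$$\kappa_t=\sqrt{\nu/n_t}\;\mathbb I\{n_t\ge\nu\},\qquad \rho_t=\max_{P'\in\mathcal P_t}P'[\pi_t\mathbb I\{n_t<\nu\}].$$

**Lemma 1.** *For any learner, with high probability $P\in\mathcal P_t$ for all $t$ and the following hold.*

*(a) If $P',P''\in\mathcal P_t$ and $\tau$ is not rare at $t$, then $|P'(\tau)-P''(\tau)|\le\kappa_t(\tau)P''(\tau)$. In particular $P'(\tau)\le2P''(\tau)$.*

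*(b) Both $\sum_t\rho_t$ and $\sum_tP[\pi_t\kappa_t^2]$ are $\tilde O(\nu D)$.*

*(c) $\sum_tP[\pi_t\mathbb I\{n_t<4^j\nu\}]=O(4^j\nu D)$ for $0\le j\le J$.*

### 3.2 Steady Follow-the-Regularized-Leader (FTRL)

The sets $\Delta_t=\{q^{P',\pi}:P'\in\mathcal P_t,\ \pi\text{ a policy}\}$ are nested polytopes of vectors indexed by edges. Let $\psi(q)=\sum_eq(e)\ln q(e)$ and $h(q,q')=\|\sqrt q-\sqrt{q'}\|_2$. The *quadratic variation* of a sequence $(r_t)$ is
$$\mathrm{QV}(r)=\max_{t_0<t_1<\cdots}\sum_ih^2(r_{t_i},r_{t_{i+1}}).$$

The algorithm runs in phases. Each phase has a rate $\lambda$, equal to $\eta$ in the first phase, and counts its own time from $0$. Put $\lambda_j=\lambda(2-j/J)$.

At time $t$, the binary expansion of $t$ splits $[0,t)$ into dyadic intervals $I$ of decreasing lengths $2^{j(I)}$. With $G_I=\sum_{s\in I}g_s$, compute
$$\theta_t=\sum_I\lambda_{j(I)+1}G_I,\qquad r_t=\arg\min_{q\in\Delta_t}\ \psi(q)+\langle q,\theta_t\rangle .$$
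If $\mathrm{QV}(r_0,\dots,r_t)\le48J^3\Psi$, output $r_t$. Otherwise begin a new phase with rate $\lambda/2$ and output its first iterate.

**Lemma 2.** *Suppose that $0\le g_t\le1/\eta$ and that $q$ lies in every $\Delta_t$. Then the outputs $\hat q_t$ satisfy*
$$\sum_t\langle\hat q_t-q,g_t\rangle\le\frac\Psi\eta+\eta\sum_t\langle\hat q_t,g_t^2\rangle\qquad\text{and}\qquad\mathrm{QV}(\hat q)\le100J^4\Psi .$$

The first inequality is the usual guarantee of entropic FTRL. The second is false for ordinary FTRL, which an adversary can swing between two actions about $\eta T$ times.

### 3.3 Upper Occupancy Bounds

A *probe* consists of a fixed set $I$ of episodes and functions $f_s$ of trajectories, for $s\in I$, with $|f_s|\le b_I$ for a constant $b_I$. We require that, in some filtration, $f_s$ and $\pi_s$ are determined before $\tau_s$ is drawn from $\pi_s(\tau)P(\tau)$.

At time $t$ we use a list of completed probes whose functions vanish on trajectories rare at $t$. Each probe has its own functions, and we suppress their dependence on $I$. The part of $\pi_t$ that the probes do not cover is
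$$e_t=\pi_t-\sum_I\sum_{s\in I}\pi_sf_s ,$$
and we evaluate it in the model. Define
$$\begin{aligned}
\tilde q_t(x)&=\hat P_t[e_t\chi_x]+\sum_I\sum_{s\in I}f_s(\tau_s)\chi_x(\tau_s),\\
\beta_t(x)&=\rho_t+\hat P_t[|e_t|\kappa_t\chi_x]+5\sum_I\Big(\sqrt{\iota\textstyle\sum_{s\in I}\hat P_t[\pi_sf_s^2\chi_x]}+b_I\iota\Big).
\end{aligned}\tag{2}$$
The bound $u_t$ is $\tilde q_t+\beta_t$, clipped to $[0,1]$.

**Lemma 3.** *Suppose that at most $2T$ probes are used in total. With high probability, on the event of Lemma 1, every $t$ satisfies $u_t\ge q_t$ and*
$$\sum_x(u_t-q_t)(x)=O\Big(|X|\rho_t+L\,P[|e_t|\kappa_t]+\sum_I\Big(\sqrt{\iota L|X|\textstyle\sum_{s\in I}P[\pi_sf_s^2]}+b_I|X|\iota\Big)\Big).\tag{3}$$

**Choice of probes.** A *level-$j$ block* is an interval $[bw_j,(b+1)w_j)$, where $w_j=2^jw$ and $b\ge0$ is an integer. At time $t$, let $t_j=(\lfloor t/w_j\rfloor-1)w_j$. If $t_j\ge0$, it is the start of the last completed level-$j$ block. Put
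$$\phi_j=\pi_{t_j}\mathbb I\{n_{t_j}\ge4^j\nu\},\qquad d_j=\phi_j-\phi_{j+1},$$
with $\phi_j=0$ if $t_j<0$. For each $j$ with $t_j\ge0$ we use the probe
$$I=[t_j,t_j+w_j),\qquad f_s=\frac{d_j}{w_j\pi_s}\mathbb I\{|d_j|\le4\pi_s\},\qquad b_I=\frac4{w_j},\tag{4}$$
where $0/0=0$.

The time $t_{j+1}$ is determined by $t_j$ and equals $t_j-w_j$ or $t_j-2w_j$. Hence each block carries one probe, and $f_s$ is known before $\tau_s$ is drawn. In effect, a trajectory whose edges have been seen $n$ times is tracked over a window of length about $w\sqrt{n/\nu}$.

### 3.4 Loss Estimators

Let $\bar u_t(x)=\max\{u_t(x),\hat q_t(x)/2\}$ and $\bar u_t(x,a)=\bar u_t(x)\pi_t(a|x)$. Let $Y_t(x)\in[0,L]$ be the loss suffered in episode $t$ from the layer of $x$ onward. We use
$$g_t(x,a)=\frac{\mathbb I\{(x,a)\in\tau_t\}\,Y_t(x)}{\bar u_t(x,a)+\gamma}+\frac{\mathbb I\{x\in\tau_t\}\,(L-Y_t(x))}{\bar u_t(x)+\gamma},\tag{5}$$
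and assign this value to every edge $(x,a,x')$.

The first term has the form used by Luo et al. (2021), with the implicit exploration of Neu (2015). The second turns it into an underestimate of the advantage function shifted by $L$. As a result, the distance between $\hat q_t$ and $q_t$ does not enter the leading term of the regret.

## 4 Analysis

**Theorem 4.** *Let $w=\lceil L^{-2/3}|X|^{2/3}|A|^{1/6}\sqrt T\rceil$, $\gamma=\sqrt{L/(|X||A|T)}$ and $\eta=\gamma/L$. Against any adaptive adversary, with probability at least $1-\delta$, Steady-UOB has $u_t\ge q_t$ for all $t$, and*
$$W_T=\tilde O(\overline W),\qquad R_T=\tilde O\big(L^{3/2}\sqrt{|X||A|T}+L\overline W\big),$$
*where $\overline W=L^{4/3}|X|^{2/3}|A|^{1/6}\sqrt T+L^2|X|^3|A|$.*

We work on the events of Lemmas 1 and 3. Since $g_t\le L/\gamma=1/\eta$, Lemma 2 applies. For $s\le t$ define
$$H(s,t)=P\big[(\sqrt{\pi_s}-\sqrt{\pi_t})^2\,\mathbb I\{n_t\ge\nu\}\big].$$
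The next two lemmas are proved in Appendix B. The first transfers steadiness from the iterates to the true trajectory laws. The second, our key lemma, converts steadiness into small width.

**Lemma 5.** *$H(s,t)\le80\,h^2(\hat q_s,\hat q_t)$.*

**Lemma 6.** *Suppose that $\Lambda\ge1$ and $\sum_iH(s_i,s_i')\le\Lambda$ whenever $s_1\le s_1'\le s_2\le s_2'\le\cdots$. Then*
$$W_T=\tilde O\Big(Lw\Lambda+\frac{|X|T}w+\sqrt{L|X|T\big(\Lambda+\sqrt{\nu DT}/w\big)}+|X|\nu D\Big).$$

**Bounding the width.** Lemmas 2 and 5 allow $\Lambda=8000J^4\Psi=\tilde O(L)$. Substituting this and the value of $w$ in Lemma 6 gives $W_T=\tilde O(\overline W)$.

**Decomposing the regret.** Let $V_t$ and $Q_t$ be the value functions of $\pi_t$ under $P$ and $\ell_t$. Put $c_t(x,a)=Q_t(x,a)+L-V_t(x)$.

Since $\hat q_t$ induces $\pi_t$, we have $\langle\hat q_t,c_t\rangle=L^2$. For the occupancy measure $q^*$ of the best policy, the Bellman equations telescope to $\langle q^*,c_t\rangle=L^2+\langle q^*-q_t,\ell_t\rangle$. Therefore
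$$R_T=\underbrace{\sum_t\langle\hat q_t,c_t-g_t\rangle}_{\mathrm{Bias}_1}+\underbrace{\sum_t\langle\hat q_t-q^*,g_t\rangle}_{\mathrm{Reg}}+\underbrace{\sum_t\langle q^*,g_t-c_t\rangle}_{\mathrm{Bias}_2}.$$
The martingales below are stopped at the first episode in which $u_t\ge q_t$ or $P\in\mathcal P_t$ fails.

**Bounding $\mathrm{Bias}_1$.** As $\hat q_t\le2\bar u_t$, we have $0\le\langle\hat q_t,g_t\rangle\le2L^2$. The two numerators in (5) have conditional means $q_t(x,a)Q_t(x,a)$ and $q_t(x)(L-V_t(x))$. Hence
$$\langle\hat q_t,c_t-\mathbb E_tg_t\rangle\le4L\sum_x(\bar u_t-q_t)(x)+4L\gamma|X||A|.$$
Lemma 1(a) gives $\sum_x(\hat q_t(x)/2-q_t(x))_+\le L\rho_t$. By Azuma's inequality and Lemma 1(b), with high probability
$$\mathrm{Bias}_1=\tilde O\big(L\overline W+L\gamma|X||A|T+L^2\sqrt T\big).$$

**Bounding $\mathrm{Reg}$.** We have $\langle\hat q_t,g_t^2\rangle\le8L^2\sum_{(x,a)\in\tau_t}1/(\bar u_t(x,a)+\gamma)$. The last sum is at most $L/\gamma$ and has conditional mean at most $|X||A|$. Lemma 2 and inequality (6) of Appendix A give, with high probability,
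$$\mathrm{Reg}\le L\Psi/\gamma+16L\gamma|X||A|T+16L^2\iota .$$

**Bounding $\mathrm{Bias}_2$.** Suppose that $Z\in[0,1]$ has conditional mean $qv$, where $q\le\bar u$. From $e^z\le1+z+z^2$ on $[0,1]$,
$$\mathbb E_t\exp\Big(\frac{\gamma Z}{\bar u+\gamma}\Big)\le1+\gamma v\,\frac{q(\bar u+2\gamma)}{(\bar u+\gamma)^2}\le e^{\gamma v}.$$
Apply this to both numerators in (5), divided by $L$. By Markov's inequality, with high probability $\sum_t(g_t-c_t)(x,a)\le2L\iota/\gamma$ for all $(x,a)$. Thus $\mathrm{Bias}_2\le2L^2\iota/\gamma$.

Adding the three bounds and using $L\le|X|$ proves Theorem 4. ∎

## 5 Lower Bound

**Theorem 7.** *Let $S$ be a power of two and $|A|\ge2$. Suppose that $K=S|A|$ exceeds an absolute constant and that $T\ge SK$. There is a state space with $|X|=4S$ and $L=\log_2S+2$ on which the following holds. If a learner is $(1/K)$-valid and has $\mathbb ER_T\le T/K$ for every $P$ and adaptive adversary, then for some $P$ and adaptive adversary*
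$$\mathbb EW_T=\Omega\big(|X|^{2/3}|A|^{1/6}\sqrt T\big).$$

Steady-UOB with $\delta=1/T$ meets both hypotheses once $T$ exceeds a polynomial in $K$. Theorems 4 and 7 then match up to logarithms.

*Proof.* **The MDP.** A deterministic binary tree leads to $S$ leaves. Call the $K$ leaf–action pairs *arms*. Arm $z$ leads to the state $(y,\pm)$, for $y\in[S]$, with probability
$$\frac{1\pm\varepsilon\sigma_{z,y}}{2S},\qquad\text{where }\varepsilon^2=\frac{SK}{4096\,T}.$$
The episode then ends. The signs $\sigma_{z,y}$ are independent and uniform.

Let $p_t(z)$ be the probability that $\pi_t$ pulls $z$. Let $\mu_t(z,y)$ be the posterior mean of $\sigma_{z,y}$ computed from the outcomes of arm $z$ before episode $t$. A pull of $z$ changes $\mu(z,y)$ only if it lands in the pair $y$, which has probability $1/S$. The change is from $\mu$ to $(\mu\pm\varepsilon)/(1\pm\varepsilon\mu)$, so it has size at most $2\varepsilon$.

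**The null adversary.** Let $\theta=1/\lceil K^{1/3}\rceil$. Split time into $1/\theta$ periods of length at most $2\theta T$. At the start of each period, *mark* each arm independently with probability $\theta$.

An arm is permanently *dead* once it is marked or once $\frac1S\sum_y\mu_t(z,y)^2>\frac14$. Dead arms have loss $1$, and all other losses are $0$.

Let $\mathcal H_t$ contain the learner's random seed, the trajectories before episode $t$, and the marks up to the start of episode $t$. The marks are independent of $\sigma$. Given $\mathcal H_t$, the signs are therefore independent with means $\mu_t$.

**Dead arms are seldom pulled.** Draw each arm's sequence of outcomes in advance. Call an arm *sturdy* if it is never marked and its first $\lceil32T/K\rceil$ outcomes do not kill it.

The first event has probability at least $1/4$. By Doob's inequality, the second fails with probability at most $16\varepsilon^2\lceil32T/K\rceil/S\le1/4$. So arms are sturdy independently with probability at least $1/8$, and at least $K/16$ are sturdy except with probability $e^{-K/64}$.

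At most $K/32$ arms are pulled more than $32T/K$ times. Outside that exceptional event, some arm therefore never dies and the best policy has loss zero. Hence
$$\mathbb E\sum_tp_t(\text{dead})\le T/K+Te^{-K/64}\le2T/K.$$

**An indistinguishable alternative.** Fix $t$ and $y$, and let $s$ be the start of the period containing $t$. Drop $y$ from the notation. The alternative adversary differs in one step only: at time $s$ it marks $z$ with probability $\theta\big(1-(\sigma_z-\mu_s(z))/4\big)$. We keep $\mu$ as the same function of the outcomes.

The density of $(\sigma,\mathcal H_t)$ under the alternative, relative to the null, is $\prod_z\big(1+c_z(\sigma_z-\mu_s(z))\big)$. Here $c_z=-1/4$ if $z$ is marked at time $s$, and $c_z=\theta/(4(1-\theta))$ otherwise. The density of $\mathcal H_t$ alone is thus
$$\prod_z(1+c_z\xi_z),\qquad \xi_z=\mu_t(z)-\mu_s(z).$$

Under the null, $\mu$ is a martingale and $c_z$ is $\mathcal H_s$-measurable. Also $|c_z\xi_z|\le1/2$, so $-\ln(1+c_z\xi_z)\le-c_z\xi_z+c_z^2\xi_z^2$. The two laws of $\mathcal H_t$ therefore satisfy
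$$\mathrm{KL}(\text{null}\,\|\,\text{alt})\le\sum_z\mathbb E\,c_z^2\xi_z^2\le\frac{4\varepsilon^2}S\Big(\frac{\theta^2}4\cdot2\theta T+\frac1{16}\cdot\frac{2T}K\Big)\le\frac1{1024}.$$
By Pinsker's inequality, their total variation distance is at most $0.03$.

**Validity forces a margin.** Put $B=\sum_zp_t(z)\sigma_z$, so that $q_t(y,+)=(1+\varepsilon B)/(2S)$. Define $U$ by $u_t(y,+)=(1+\varepsilon U)/(2S)$. Let $m$ and $m'$ be the means of $B$ given $\mathcal H_t$ under the null and the alternative.

Since $|B|\le1$, on the event $\{U<m'-\theta/50\}$ the alternative gives $B>U$ conditional probability at least $\theta/100$. By validity, this event has probability at most $100/(K\theta)$ under the alternative. For large $K$, its probability under the null is then at most $0.1$.

By Bayes' rule, the alternative posterior mean of $\sigma_z$ is
$$\mu_t(z)+\frac{c_z(1-\mu_t(z)^2)}{1+c_z\xi_z}.$$
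Live arms have $c_z\ge\theta/4$. It follows that
$$m'-m\ge\frac\theta8v_y-2p_t(\text{dead}),\qquad v_y=\sum_{z\text{ alive}}p_t(z)\big(1-\mu_t(z,y)^2\big).$$

Suppose that $p_t(\text{dead})\le\theta/100$. The rule for death gives $\frac1S\sum_yv_y\ge0.7$, so $v_y\ge1/2$ for at least $0.4S$ values of $y$. For these values, $m'-m\ge\theta/25$. For uniformly random $t$, the supposition fails with probability at most $200/(K\theta)\le1/4$.

So for uniformly random $(t,y)$, the null probability that $U-m\ge\theta/50$ is at least $0.3-0.1=0.2$. Since $\mathbb E[\,|U-B|\mid\mathcal H_t]\ge|U-m|$,
$$\mathbb EW_T\ge TS\cdot\frac\varepsilon{2S}\cdot\frac\theta{50}\cdot0.2=\Omega\big(S^{1/2}K^{1/6}\sqrt T\big).$$
Some fixed $\sigma$ attains at least this average. ∎

## 6 Oblivious Adversaries and Imposed Policies

The alternative adversary above must see the learner's data. If the adversary cannot, a holdout sample removes the bias.

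**Theorem 8.** *Against oblivious adversaries, there is a learner that with probability at least $1-\delta$ has $u_t\ge q_t$ for all $t$, the regret bound of Theorem 4, and $W_T=\tilde O(L\sqrt{|X|T}+L^2|X|^3|A|)$.*

*Proof.* Assume that $T$ is even, since one extra episode is negligible. Run Steady-UOB for $T'=T/2$ rounds, playing each policy in two consecutive episodes. A fair coin selects the episode shown to Steady-UOB, and the other is held out.

The best policy is fixed in advance. Against it, the regret of a round minus twice the regret of its selected episode is a martingale difference bounded by $2L$. The regret bound follows from Theorem 4 and Azuma's inequality.

Given all coins and selected episodes, the held-out trajectories are independent with laws $\pi_s(\tau)P(\tau)$. In round $t$ we may therefore announce (2) with a single probe on the held-out trajectories of rounds $s<t$, using
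$$f_s=\min\{\pi_t/\Sigma_t,\,b\}\,\mathbb I\{n_t\ge\nu\},\qquad\Sigma_t=\sum_{s<t}\pi_s,\qquad b=\min\Big\{1,\frac L{\sqrt{|X|T}}\Big\}.$$
The counts and confidence sets are those of Steady-UOB.

Put $\omega_t=\pi_t\min\{\pi_t/\Sigma_t,1\}\mathbb I\{n_t\ge\nu\}$ and $F=\sum_tP[\omega_t]$. Then $|e_t|\kappa_t\le\omega_t/b$ and $\sum_s\pi_sf_s^2\le\omega_t$. Summing (3) gives
$$W_T=\tilde O\big(|X|\nu D+LF/b+\sqrt{L|X|TF}+b|X|T\big).$$
It remains to show that $F=\tilde O(L)$.

Fix $\tau$ and let $p^*=\max_t\pi_t\mathbb I\{n_t\ge\nu\}$. Rounds with $\pi_t\le p^*/T$ contribute at most $p^*$ to $\sum_t\omega_t$. For the remaining rounds with $n_t\ge\nu$, restrict $\Sigma_t$ to those rounds and telescope using $\min\{z,1\}\le2\ln(1+z)$. They contribute at most $p^*(1+4\ln T)$.

Finally, split $[t,T'-1)$ into at most $2J$ dyadic intervals. By Cauchy–Schwarz,
$$p^*\le(2J+1)\Big(\pi_{T'-1}+\sum_{[s,e)}(\sqrt{\pi_s}-\sqrt{\pi_e})^2\mathbb I\{n_e\ge\nu\}\Big),$$
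where the sum is over all dyadic subintervals of $[0,T'-1)$. By Lemmas 2 and 5, $P[p^*]\le(2J+1)(1+J\Lambda)=\tilde O(L)$. ∎

**Proposition 9.** *On the state space of Theorem 7, with $T\ge SK$:*

*(a) Some fixed sequence of policies forces worst-case expected width $\Omega(|X|\sqrt{|A|T})$.*

*(b) Every learner has worst-case expected width $\Omega(\sqrt{|X|T})$, even if all losses are zero.*

*Proof.* For (a), pull each arm for $\lfloor T/K\rfloor$ consecutive episodes. During these episodes $B=\sigma_{z,y}$ and $\mathbb E\mu_t(z,y)^2\le4\varepsilon^2T/(KS)=1/1024$. So $\mathbb E|U-B|\ge1-\mathbb E|\mu_t(z,y)|\ge1/2$, which gives $\mathbb EW_T=\Omega(\varepsilon T)$. For (b), give all arms the same signs, take $\varepsilon^2=S/(4096T)$, and repeat the calculation. ∎

## 7 Conclusion

Up to logarithms and powers of $L$, the best width for a no-regret learner is $|X|^{2/3}|A|^{1/6}\sqrt T$ against an adaptive adversary and $\sqrt{|X|T}$ against an oblivious one. We have not determined the optimal powers of $L$. Our regret bound is also not minimax in $L$, nor in $|X|$ when $|A|\ll\sqrt{|X|}$. Theorem 7 constrains only the width, so a learner that does not pay for its width might attain the optimal width and the optimal regret together.

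## A Omitted Details for the Algorithm

### A.1 Proof of Lemma 1

For adapted $Z_t\in[0,b]$ we have $\mathbb E_te^{-Z_t/b}\le e^{-\mathbb E_tZ_t/(2b)}$. So with probability at least $1-e^{-\iota}$,
$$\sum_t\mathbb E_tZ_t\le2\sum_tZ_t+2b\iota.\tag{6}$$

The true $P$ satisfies (1) by the empirical Bernstein inequality and a union bound over edges and counts, as in Lemma 2 of Jin et al. (2020).

For (a), let $\alpha=4\sqrt{\iota/n_t(\tau)}=\kappa_t(\tau)/(25L)$. By (1), on each edge of $\tau$ both $P'$ and $P''$ lie within a factor $1\pm\alpha$ of $M_t/N_t$. Hence $|\ln(P'(\tau)/P''(\tau))|\le3L\alpha\le\kappa_t(\tau)/8$, which proves (a). The same argument applies to any prefix whose edges all have count at least $\nu$.

An edge $(x,a,x')$ of count below $\nu$ has $P'(x'|x,a)\le2\nu/\max\{1,N_t(x,a)\}$. Splitting a rare trajectory at its first such edge gives
$$\rho_t\le4\nu|X|\;\mathbb E_t\sum_{(x,a)\in\tau_t}\frac1{\max\{1,N_t(x,a)\}}.$$

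Parts (b) and (c) now follow from (6) and three deterministic counts:

- The sums inside this expectation total at most $|X||A|(2+\ln T)$ over all $t$.
- Similarly, $\sum_t\kappa_t(\tau_t)^2\le\nu D(2+\ln T)$.
- At most $D(4^j\nu+1)$ episodes have $n_t(\tau_t)<4^j\nu$. ∎

### A.2 Proof of Lemma 2

Write $F_\theta=\psi+\langle\cdot,\theta\rangle$ and $\Phi_t(\theta)=\min_{\Delta_t}F_\theta$. If $r$ minimizes $F_\theta$ over a convex set containing $y$, first-order optimality gives
$$F_\theta(y)-F_\theta(r)\ge\mathrm{KL}(y\|r)\ge h^2(y,r),\tag{7}$$
where KL is the unnormalized divergence.

Consider a phase that plays $r_0,\dots,r_{n-1}$. For $t\ge n$, set $g_t=0$ and $\Delta_t=\Delta_n$, taking $\Delta_n=\Delta_{n-1}$ in the last phase. We claim that
$$\sum_{t<n}\langle r_t-q,g_t\rangle\le\frac\Psi\lambda-\frac{\mathrm{QV}(r_0,\dots,r_n)}{16J^3\lambda}+\lambda\sum_{t<n}\langle r_t,g_t^2\rangle.\tag{8}$$

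**A potential on the dyadic tree.** For a dyadic interval $I=[s,e)\subseteq[0,2^J)$, let
$$m_I(\alpha)=\frac{\Phi_e(\theta_s+\alpha G_I)-\Phi_s(\theta_s)}\alpha .$$
If $I$ has length $2^j$ and halves $I',I''$, then $\theta$ at the start of $I''$ equals $\theta_s+\lambda_jG_{I'}$. Therefore $m_I(\lambda_j)=m_{I'}(\lambda_j)+m_{I''}(\lambda_j)$.

At the root, $m(\lambda_J)\le\sum_t\langle q,g_t\rangle+\Psi/\lambda$, because $-\Psi\le\psi\le0$. At a leaf $\{t\}$, nestedness and (7) give
$$m(\lambda_0)\ge\min_{y\ge0}\Big(\langle y,g_t\rangle+\frac{\mathrm{KL}(y\|r_t)}{2\lambda}\Big)=\frac{\langle r_t,1-e^{-2\lambda g_t}\rangle}{2\lambda}\ge\langle r_t,g_t\rangle-\lambda\langle r_t,g_t^2\rangle .$$

**The gain from raising the rate.** Let $I=[s,e)$ have length $2^j$ with $j<J$. Let $y_I$ and $z_I$ minimize $F_{\theta_s+\lambda_{j+1}G_I}$ and $F_{\theta_s+\lambda_jG_I}$, respectively, over $\Delta_e$. By (7),
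$$\begin{aligned}
B_1&:=F_{\theta_s}(y_I)-F_{\theta_s}(r_s)\ge h^2(r_s,y_I),\\
B_2&:=F_{\theta_s+\lambda_jG_I}(y_I)-F_{\theta_s+\lambda_jG_I}(z_I)\ge h^2(y_I,z_I).
\end{aligned}$$
By definition,
$$m_I(\lambda_{j+1})=\langle y_I,G_I\rangle+\frac{B_1}{\lambda_{j+1}},\qquad m_I(\lambda_j)=\langle y_I,G_I\rangle+\frac{B_1-B_2}{\lambda_j}.$$
The first exceeds the second by at least $(B_1+JB_2)/(4J\lambda)$. Summing over the tree gives (8) with its negative term replaced by $-\Gamma/(4J\lambda)$, where
$$\Gamma=\sum_{I\ne\text{root}}\big(h^2(r_s,y_I)+Jh^2(y_I,z_I)\big).$$

**The gain controls the movement.** Let $I=[s,e)$ be dyadic with $e<2^J$. If $I$ is a left half, then $y_I=r_e$. If it is the right half of $I'$, then $y_I=z_{I'}$. The triangle inequality and Cauchy–Schwarz give
$$h^2(r_s,r_e)\le2h^2(r_s,y_I)+2J\sum_{I'\supsetneq I\text{ ending at }e}h^2(y_{I'},z_{I'}).$$
Intervals of one length have distinct right ends, so these terms sum to at most $2\Gamma$ for each of the $J$ lengths. Any subinterval of $[0,n)$ is a disjoint union of at most $2J$ dyadic intervals. Hence $\mathrm{QV}(r_0,\dots,r_n)\le2J\cdot J\cdot2\Gamma$, which proves (8).

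**Summing over phases.** In a phase that ends by a restart, the first two terms of (8) total at most $-2\Psi/\lambda$. If there is a restart, the last such phase cancels the term $\Psi/(\lambda/2)$ of the final phase. This proves the regret bound.

The left side of (8) is at least $-TL/\eta$, and its last term is at most $TL/\eta$. A phase that ends by a restart therefore has $\eta/\lambda\le TL/\Psi\le T$, so there are at most $J$ restarts. Since $h^2\le2L$, we get $\mathrm{QV}(\hat q)\le48J^3\Psi(J+1)+2LJ\le100J^4\Psi$. ∎

### A.3 Proof of Lemma 3

We use Freedman's inequality in the form of Beygelzimer et al. (2011). For martingale differences $Z_s\le R$ and fixed $0<\alpha\le1/R$, with probability at least $1-e^{-\iota}$,
$$\sum_sZ_s\le\alpha\sum_s\mathbb E_sZ_s^2+\iota/\alpha .$$
Take a union bound over probes, states, both signs, and $\alpha=2^{-i}/(2b_I)$ for $0\le i\le J$. With high probability,
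$$\Big|\sum_{s\in I}\big(f_s(\tau_s)\chi_x(\tau_s)-P[\pi_sf_s\chi_x]\big)\Big|\le3\Big(\sqrt{\iota\textstyle\sum_sP[\pi_sf_s^2\chi_x]}+b_I\iota\Big).$$

On rare trajectories $e_t=\pi_t$. Lemma 1(a) therefore gives
$$|P[e_t\chi_x]-\hat P_t[e_t\chi_x]|\le\rho_t+\hat P_t[|e_t|\kappa_t\chi_x].$$
Now $q_t(x)=P[e_t\chi_x]+\sum_{I,s}P[\pi_sf_s\chi_x]$, and $P\le2\hat P_t$ on the support of each $f_s$. Thus $|\tilde q_t-q_t|\le\beta_t$, and so $0\le u_t-q_t\le2\beta_t$.

To obtain (3), sum over $x$ using $\hat P_t\le2P$ off the rare trajectories, $\sum_x\chi_x=L+1$, and Cauchy–Schwarz. ∎

### A.4 Computation

Each FTRL step is a convex program of polynomial size. Both QV and $\rho_t$ are computed by dynamic programming.

Every term $\hat P_t[f]$ in (2) has $|f|\le O(JT)\,\bar\pi$, where $\bar\pi(\tau)$ is the average of $\pi_0(\tau),\dots,\pi_t(\tau)$. It is the mean of $f/\bar\pi$ when a uniformly chosen one of these policies is simulated in $\hat P_t$. Polynomially many simulations estimate all these terms within $T^{-2}$ with high probability. Adding $\tilde O(1/T)$ to $u_t$ absorbs the error.

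## B Omitted Details for the Analysis

### B.1 Proof of Lemma 5

Let $h_x=\|\sqrt{\pi_s(\cdot|x)}-\sqrt{\pi_t(\cdot|x)}\|_2$ and $v=\sum_x\hat q_t(x)h_x^2$. By the triangle inequality,
$$\sqrt{\hat q_t(x)}\,h_x\le2\big\|\sqrt{\hat q_t(x,\cdot)}-\sqrt{\hat q_s(x,\cdot)}\big\|_2 .$$
Marginalizing does not increase $h$, so $v\le4h^2(\hat q_s,\hat q_t)$.

We next prove a Hellinger chain rule of the kind in Jayram (2009). Draw a trajectory from $(\hat P_t,\pi_t)$ and let $Z_k=\prod_{i<k}\sqrt{\pi_s(a_i|x_i)/\pi_t(a_i|x_i)}$. The factor at $x$ has conditional mean $1-h_x^2/2$ and second moment at most $1$. In conditional expectation, a step from $x$ thus lowers $Z$ by $Zh_x^2/2$ and raises $(Z-1)^2$ by at most $Zh_x^2$.

Let $Z^*$ be the final value of this process, stopped when it first exceeds $2$. Then $\mathbb EZ^*\ge1-v$ and $\mathbb E(Z^*-1)^2\le2v$. Since $z\le2(z-1)^2$ for $z\ge2$,
$$\mathbb EZ_L\ge\mathbb E\,Z^*\mathbb I\{Z^*\le2\}\ge1-5v .$$
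Hence $\hat P_t[(\sqrt{\pi_s}-\sqrt{\pi_t})^2]=2-2\mathbb EZ_L\le10v$. Lemma 1(a) now gives $H(s,t)\le20v$. ∎

### B.2 Proof of the Key Lemma

We sum (3) over $t$. Its first term totals $\tilde O(|X|\nu D)$ by Lemma 1(b).

**Two quantities for each block.** For a level-$j$ block $I=[bw_j,(b+1)w_j)\subseteq[0,T)$, let $I^+=[(b-3)w_j,(b+2)w_j)\cap[0,T)$. Define
$$o_I=\max_{s\le t\text{ in }I^+}H(s,t),\qquad y_I=\max_{t\in I^+,\ t\ge bw_j}P\big[\pi_t\mathbb I\{n_t\ge\nu,\ n_{(b-2)w_j}<4^{j+1}\nu\}\big].$$
Blocks whose indices $b$ agree modulo $5$ have disjoint $I^+$. So $\sum_Io_I\le5\Lambda$ at each level.

Always $y_I\le1$. For $b\ge3$, average the inequality $\pi_t\le2\pi_s+2(\sqrt{\pi_t}-\sqrt{\pi_s})^2$ over $s$ in block $b-3$. Counts only increase, so
$$y_I\le2o_I+\frac2{w_j}\sum_{s\in\text{block }b-3}P[\pi_s\mathbb I\{n_s<4^{j+1}\nu\}].$$
Lemma 1(c) then gives, at each level $j$,
$$\sum_I(o_I+y_I)=O\Big(\Lambda+\frac{\min\{4^j\nu D,\,T\}}{w_j}\Big)=O\Big(\Lambda+\frac{\sqrt{\nu DT}}w\Big).\tag{9}$$

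**Pointwise bounds.** Fix the probe on $I$ and an episode $s\in I$. Where $d_j\ne0$ we have $n_{t_j}\ge4^j\nu$, and there are two cases.

- If $n_{t_{j+1}}\ge4^{j+1}\nu$, then $d_j=\pi_{t_j}-\pi_{t_{j+1}}$. Put $\zeta=(\sqrt{\pi_{t_j}}-\sqrt{\pi_s})^2+(\sqrt{\pi_{t_{j+1}}}-\sqrt{\pi_s})^2$ and $p=\max\{\pi_{t_j},\pi_{t_{j+1}}\}$.
- Otherwise $d_j=\pi_{t_j}$. Put $\zeta=(\sqrt{\pi_{t_j}}-\sqrt{\pi_s})^2$ and $p=\pi_{t_j}$.

Set $\zeta=0$ where $d_j=0$, so that $P[\zeta]\le2o_I$. In both cases $|d_j|\le p$, and $p>4\pi_s$ implies $p\le4\zeta$. Therefore
$$P\big[|d_j|\,\mathbb I\{|d_j|>4\pi_s\}\big]\le8o_I.\tag{10}$$

Now suppose that $0<|d_j|\le4\pi_s$. In the first case, $d_j^2/\pi_s$ is at most $32\zeta$ if $p\le4\pi_s$, and at most $4p\le16\zeta$ otherwise. In the second case it is at most $4\pi_{t_j}$. Hence
$$\sum_{s\in I}P[\pi_sf_s^2]\le\frac{64o_I+4y_I}{w_j}.\tag{11}$$

**The probe terms.** Level $j$ has at most $T/w_j$ blocks, and each is used in at most $w_j$ episodes. By (11), Cauchy–Schwarz and (9), the level contributes
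$$O\Big(\sqrt{\iota L|X|T\big(\Lambda+\sqrt{\nu DT}/w\big)}+\iota|X|T/w\Big)$$
to the last term of (3).

**The model term.** The $d_j$ telescope to $\phi_0$, so
$$e_t=(\pi_t-\phi_0)+\sum_{j:\,t_j\ge0}\frac1{w_j}\sum_{s\in[t_j,t_j+w_j)}d_j\,\mathbb I\{|d_j|>4\pi_s\}.$$
On the support of $d_j$ we have $\kappa_t\le2^{-j}$. By (10), level $j$ contributes at most $\sum_Iw_j2^{-j}\cdot8o_I\le40w\Lambda$ to $\sum_tP[|e_t|\kappa_t]$.

For the remaining piece, $\kappa_t\le1$ and the AM–GM inequality give
$$\kappa_t|\pi_t-\phi_0|\le\pi_t\kappa_t^2+2(\sqrt{\pi_t}-\sqrt{\phi_0})^2\mathbb I\{n_t\ge\nu\}.$$
The first term contributes $\tilde O(\nu D)$ by Lemma 1(b). Under $P[\cdot]$, the second is at most $2$ for $t<w$. For $t\ge w$ it is at most $2(o_I+y_I)$, where $I$ is the level-$0$ block used at time $t$. By the first bound in (9), it totals $O(w\Lambda+\nu D)$.

There are at most $J$ levels, so $L\sum_tP[|e_t|\kappa_t]=\tilde O(Lw\Lambda+L\nu D)$. Adding the three terms of (3) proves Lemma 6. ∎
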